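# Critical States Without Critical Turns: A Sharp Threshold for Local Training in Multi-Turn RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Local reinforcement learning trains selected turns of an interaction and keeps the base policy elsewhere. A few turns can suffice even when none looks useful alone, because an early trained turn can steer the interaction toward a later one. We determine how many turns are needed in the worst case, for one prompt and deterministic tools.

Suppose the least likely base action always has probability $\lambda$. Then the threshold is a $1-\lambda$ fraction of the $H$ turns. Below it, there are tasks with constant base success probability on which every choice of turns leaves success near zero. Above it, every task with constant base success probability can be solved with certainty.

For fair binary actions, we also construct a task with exactly one critical state per rollout on which training any set $S$ of turns changes success by $O(|S|/H)$. Greedy selection by action-dependent variance is therefore worst-case optimal up to a constant. The same construction gives a coin-flipping protocol that resists linear-size coalitions although each player announces only one bit, in a fixed order. The best earlier guarantee we know covers coalitions of order $H/\log H$.

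## 1 Introduction

Training a few turns is useful only if a few turns can deliver the improvement. Chen et al. [1] proposed finding such turns by measuring how much the expected reward varies with the action at each candidate call. On a given benchmark item, their candidates are particular turns, such as the turn after a tool becomes available. They average the variance over prefixes and train the candidate with the largest average.

Their analysis describes a small update at one call. It leaves open whether a small set of turns worth training exists, and whether a better selector could gain much more by exploiting interactions between turns.

If the environment draws the decisive turn at random, no small fixed set helps. We remove this obstacle by fixing the prompt and making the tools deterministic. All randomness then comes from the policy, so training can influence where the decisive moment occurs. There is reason to expect $o(H)$ turns to suffice here. By the Kahn–Kalai–Linial theorem [7], $O(H/\log H)$ coordinates control any balanced Boolean function, provided they are set after the other coordinates are known.

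We show that this expectation fails for policies, which must act in order. Our tool is *relay selection*, a rule that uses earlier actions to choose later turns and remains hard to steer when a constant fraction of all turns is trained.

**Contributions.**

- **A sharp threshold.** We identify the worst-case fraction of turns that must be trained. It is $1-1/q$ for $q$ equally likely actions, and hence one half for fair bits (Theorem 1).
- **A task with no critical turns.** One task limits the gain of every set $S$ to $O(|S|/H)$ (Theorem 2). The variance diagnostic attains this order on every balanced task (Proposition 1).
- **Coin flipping with one bit per player.** We obtain bias $O(k/H)$ against every fixed coalition of $k$ players who act online. This is optimal for all $k$ simultaneously (Corollary 1).

## 2 Related work

**Selecting where to train.** Pivotal token search located large changes in success probability along a sampled solution [2]. Samanta et al. quantified the benefit of a credit-assignment oracle when resets are available [3], and Li studied action-value variance at critical forks [4]. Zhou et al. compared ways of distributing credit across turns empirically [5]. We study what the best set of turns can achieve with unlimited data and computation.

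**Coalitions in Boolean functions.** Ben-Or and Linial introduced collective coin flipping in the full-information model [6]. For coalitions that move last, Kahn, Kalai, and Linial proved the upper bound above [7], and Ajtai and Linial constructed functions resisting order $H/\log^2H$ coordinates [8]. Lichtenstein, Linial, and Saks showed that order $\sqrt H$ interventions suffice when their positions are chosen during play [9]. Alon and Naor achieved bias $O(k/H)$ with players who may speak many times [10].

**Online adversaries.** The closest work is by Chattopadhyay, Gurumukhani, Ringach, and Servedio [11]. Their online non-oblivious bit-fixing sources are our trained policies in the fair binary case. They proved a Poincaré inequality for online influence and constructed functions resisting order $H/\log H$ adversarial bits. This left a gap between $H/\log H$ and linear resilience, which Theorem 2 closes.

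**Borrowed techniques.** Shrinking a committee with a sampler comes from Zuckerman [12], and trees of committees appeared in King et al. [13]. Our compression step adapts Feige's lightest-bin idea [14]. The upper half of Theorem 1 is a weighted version of the order-shattering count [15]. The new ingredient is a recursion that uses each turn once and tolerates the same density of trained turns at every depth.

## 3 Relay selection

A rollout consists of actions $a_1,\dots,a_H$ and receives a deterministic reward $R(a_1,\dots,a_H)\in\{0,1\}$. At each history, the base policy $\pi_0$ assigns positive probability to each of finitely many available actions. Write $J(\pi)=\mathbb E_\pi R$.

For $S\subseteq[H]$, an *$S$-policy* equals $\pi_0$ at turns outside $S$ and is an arbitrary, possibly randomized, function of the history at turns in $S$. Define
$$v(S)=\max\{J(\pi):\pi\text{ is an }S\text{-policy}\}.$$
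The set $S$ may depend on the prompt, reward, and base policy. It is fixed before the rollout.

**A concrete example: steering an address.** Let the first $k$ fair bits name one of $2^k$ later turns, and let the bit at that turn be the reward. Every turn has average action-dependent variance at most $2^{-k}/4$. Nevertheless, training the address and one target gives success probability one with only $k+1$ turns.

A hard task must therefore protect its address. Laying out a many-round election along the horizon gives little protection, since some round occupies a short interval that can be trained entirely. Relay selection lets any two lightly trained intervals supply the randomness it needs.

**Algorithm 1: List $m$ items using a window of turns.**

**Input:** a finite universe, a window, and a list size $m$.

1. **Stop if possible.** If the universe has at most $m$ items, list them equally often.
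2. **Collect longer lists.** Divide the window into $B$ blocks. Each block recursively lists $M>m$ items.
3. **Collect short seeds.** For each pair $j<l$, block $j$ recursively lists $M$ groups of turns in block $l$. Compress those groups' actions into a short seed.
4. **Shorten the lists.** Apply a sampler to all the seeds to obtain $m/B$ indices. Keep those entries of each list from step 2.

**Output:** the concatenation of the shortened lists.

Step 4 needs only one seed to be unpredictable. Given two lightly trained blocks, it preserves the composition of every list completed before the later one. Among lightly trained blocks, only the last can therefore lose its contribution. The guarantee for a list is affine in the density of trained turns, so averaging over blocks costs nothing. The remaining errors are summable across levels, and the final list size can be independent of $H$.

## 4 Worst-case study of turn selection

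### 4.1 The fraction of turns that must be trained

**Theorem 1 (Sharp threshold).** Let $0<\rho\le\lambda\le1/2$. Suppose that, at every history, the least likely action of $\pi_0$ has probability in $[\rho,\lambda]$.

**(a)** For every $\varepsilon\in(0,1/2)$, there are $\mu>0$ and $H_0$, depending only on $\rho,\lambda,\varepsilon$, such that for $H\ge H_0$ some reward satisfies
$$J(\pi_0)\ge\mu,\qquad v(S)\le\varepsilon\quad\text{whenever }|S|\le(1-\lambda-\varepsilon)H.$$

**(b)** For every reward with $J(\pi_0)\ge\mu>0$, there is a set with
$$|S|\le(1-\rho)H+\sqrt{\tfrac12H\ln(1/\mu)}$$
and a policy on $S$ that earns reward one whichever available actions are taken elsewhere.

When $\rho=\lambda$, the two parts meet. On the task in (a), the best attainable success rises from at most $\varepsilon$ to exactly one as the trained fraction passes from $1-\lambda-\varepsilon$ to $1-\lambda+o(1)$.

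### 4.2 The gain from a small set

For a policy $\pi$, let $Q_\pi(h,a)$ be the success probability after action $a$ at history $h$. With terminal reward as its label, the diagnostic of [1] measures
$$V_{\rm act}(h)=\operatorname{Var}_{a\sim\pi(\cdot\mid h)}Q_\pi(h,a).$$
Here a state is *critical* if $V_{\rm act}(h)>0$.

**Theorem 2 (One critical state, no critical turns).** There is an absolute constant $C$ with the following property. For fair binary actions and every $H\ge2$, there is a turn $\tau$, determined by the actions before it, such that
$$\Pr_\pi(\tau\in S)\le C|S|/H$$
for every $S$ and every $S$-policy $\pi$. Consequently, the reward $R=a_\tau$ satisfies
$$J(\pi_0)=\tfrac12,\qquad |J(\pi)-\tfrac12|\le C|S|/H.$$

Each base rollout of this task has exactly one critical state, and choosing action $1$ there guarantees success. Yet no set of $o(H)$ turns gives a constant gain.

**Proposition 1 (Greedy diagnosis attains this order).** Suppose $J(\pi_0)=1/2$. Repeatedly select the turn maximizing $\mathbb E V_{\rm act}(h_t)$ under the current policy, and make that turn greedy for the current $Q$. After $k\le H$ rounds, success is at least $1/2+3k/(16H)$.

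*Proof.* This is the martingale argument behind the online Poincaré inequality [11]. Orthogonality of increments gives $\sum_t\mathbb E V_{\rm act}(h_t)=J(1-J)$. For $Q\in[0,1]$,
$$\operatorname{Var}Q\le(\max Q-\mathbb EQ)\,\mathbb EQ\le\max Q-\mathbb EQ.$$
Each round therefore gains at least $J(1-J)/H$. This is at least $3/(16H)$ while $1/2\le J\le3/4$. ∎

**Table 1.** Worst-case number of turns needed for success near one, with fair bits and constant base success probability.

| Choice of turns | Information available at those turns | Turns needed |
|---|---|---|
| During the rollout | Past actions | $\Theta(\sqrt H)$ [9] |
| In advance | Past and future actions | $O(H/\log H)$ [7] |
| In advance | Past actions | Previously $\Omega(H/\log H)$ [11] |
| **In advance** | **Past actions** | **Threshold $H/2$ (Theorem 1)** |

## 5 Cross-setting applications

### 5.1 Training with shared parameters

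A gradient mask need not preserve behavior at other turns. Following [1], define
$$D_{\rm out}=\mathbb E_\pi\sum_{t\notin S}\mathrm{KL}\big(\pi(\cdot\mid h_t)\,\|\,\pi_0(\cdot\mid h_t)\big).$$
By the chain rule, this is the divergence between the rollout law of $\pi$ and that of the $S$-policy that copies $\pi$ on $S$. Pinsker's inequality gives
$$J(\pi)\le v(S)+\sqrt{D_{\rm out}/2}.$$
On our tasks, training with a small fixed mask can thus succeed only by changing the turns outside the mask. Above the threshold, Theorem 1(b) supplies a strategy that no outside drift can harm.

### 5.2 Coin flipping and randomness extraction

**Corollary 1.** For every $H\ge2$, there is a balanced function $f:\{0,1\}^H\to\{0,1\}$ with the following property. Suppose $H$ players announce one bit each in a fixed order, and honest players use fair bits. Then any fixed coalition of $k$ players, seeing only earlier announcements, changes $\Pr(f=1)$ by at most $Ck/H$. For every balanced function, some such coalition changes it by at least $3k/(16H)$.

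*Proof.* A coalition's strategy is an $S$-policy. Apply Theorem 2 and Proposition 1. ∎

In the terminology of [11], the optimal error for extracting one bit from an online bit-fixing source with $k$ bad bits is $\Theta(k/H)$.

## 6 Discussion

**States and turns are different training units.** Theorem 2 gives a task on which one intervention per rollout suffices while every turn-level average is $O(1/H)$. The averages are accurate, since no small set of turns is useful, even jointly. The loss comes from committing to turns before seeing the history. To benefit from sparse critical states on every task, a method must recognize them during the rollout or generalize beyond its mask.

## 7 Limitations

The rewards are worst-case constructions, and the constants are very large. We make no claim that benchmark tasks resemble them. The lower bounds do not apply to selection rules that read the history. Theorem 1 locates the threshold for increasing reward. For coin flipping, where both directions matter, we determine the order of the bias but not the largest tolerable fraction of bad players.

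## 8 Conclusion

Even with one prompt, deterministic tools, and complete knowledge of the task, local training can require a $1-\lambda$ fraction of all turns. That fraction also suffices, up to lower-order terms. For smaller budgets and fair binary actions, the worst-case gain is proportional to the fraction trained, and greedy variance diagnosis attains it.

---

**Appendix roadmap.** Appendix A fixes notation. Appendix B analyzes relay selection and proves Theorem 1. Appendix C removes the additive error and proves Theorem 2.

## A Notation

Assume the hypothesis of Theorem 1. Fix $0<p<1-\lambda$ and set
$$\gamma=\frac{1-\lambda-p}{2},\qquad \beta=\frac{\gamma^2}{14\ln(1/\rho)}<\frac1{30},\qquad \kappa=\frac{\beta^2}{11}.$$
"Large" means larger than a constant depending only on $\rho,\lambda,p$. Designate one least likely action at each history. We call $\pi_0$ *uniform* if it always has $q$ equally likely actions, and then take $\rho=\lambda=1/q$.

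| Term or symbol | Meaning |
|---|---|
| Window $W$ | An interval of turns |
| $d(W)$ | Fraction of the turns of $W$ that belong to $S$ |
| Marked turn | The designated action is taken |
| Clean window | At least a $\lambda+\gamma$ fraction of its turns are outside $S$ |
| Firing window | At least a $\lambda+\gamma$ fraction of its turns are marked |
| $\operatorname{fr}_A(L)$ | Fraction of entries of the list $L$ in $A$, counting repeats |

A rule on a window reads the actions and marks in that window. It never depends on $S$. It may *abort*, in which case it returns a default value and every rule using it also aborts. All probability bounds for a rule hold conditionally on any history before its window.

## B Core analysis

We use three elementary facts.

- **(F1)** Under $\pi_0$, a window of length $s$ fires with probability at most $e^{-2\gamma^2s}$. Its number of marks is dominated by $\mathrm{Bin}(s,\lambda)$, so Hoeffding's inequality applies.
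- **(F2)** Under any $S$-policy, a clean window of length $s$ fires with probability at least $\rho^s$. It suffices that all its untrained turns are marked.
- **(F3)** If $d(W)\le p$ and $W$ is cut into equal windows, at least a $\gamma$ fraction are clean. Indeed, the clean fraction $x$ satisfies $\lambda+2\gamma\le x+\lambda+\gamma$.

### B.1 Short seeds and samplers

For a large $M$, let $G$ be the largest power of two at most $M^\beta$.

**Lemma 1 (Short unpredictable seed).** Cut a window into groups of $G$ consecutive turns, and let $L$ be a list of $M$ groups determined before the window. There is a rule producing a seed $Y$ in a set $\Omega$ that does not depend on $L$, such that:

1. $\ln|\Omega|\le M^{1-\beta}$.
2. Under $\pi_0$, the rule aborts with probability at most $M^{-\beta}$.
3. If at least $M^{1-\beta}$ entries of $L$ are clean, then under every $S$-policy and for every $y$,
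$$\Pr(Y=y,\ \text{no abort})\le M^{-4}.$$

If $\pi_0$ is uniform, the rule can be chosen never to abort, under any policy.

*Proof.* Let $s$ be the largest power of two with $\rho^s\ge M^{-1/2}$. Then $s>\ln M/(4\ln(1/\rho))$, so $e^{-2\gamma^2s}\le M^{-7\beta}$. For large $M$, $s$ divides $G$.

Cut each distinct listed group into cells of $s$ consecutive turns. There are at most $M^{1+\beta}$ cells. Number them by their order of appearance in $L$. Call a group *heavy* if it occurs at least $M^{3\beta}$ times in $L$.

Abort if more than $M^{1-5\beta}$ cells fire. Otherwise, let $Y$ record the pattern of marks in all heavy groups, padded to a fixed length, and the indices of the firing cells. There are at most $M^{1-3\beta}$ heavy groups, so
$$\ln|\Omega|\le M^{1-2\beta}+M^{1-5\beta}\ln(M^2+1)\le \tfrac12M^{1-\beta}.$$
By (F1), the expected number of firing cells under $\pi_0$ is at most $M^{1-6\beta}$. Markov's inequality proves part 2.

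For part 3, first suppose some clean group is heavy. The value $y$ prescribes whether each of at least $\gamma G$ untrained turns is marked. This has probability at most $(1-\rho)^{\gamma G}\le M^{-4}$.

Otherwise, $L$ contains at least $M^{1-4\beta}$ distinct clean groups, each containing a clean cell. The value $y$ requires at least $M^{1-4\beta}/2$ specified clean cells not to fire. These cells are disjoint intervals. Applying (F2) in time order bounds the probability by
$$(1-M^{-1/2})^{M^{1-4\beta}/2}\le M^{-4}.$$

Finally, suppose $\pi_0$ is uniform. Say that a cell fires for a word $z\in[q]^s$ if its actions agree with $z$ in at least a $\lambda+\gamma$ fraction of places. For any actions, the number of firing cells averages at most $M^{1-6\beta}$ over uniform $z$. Use the first $z$ minimizing this number, and include $z$ in $Y$. This rule never aborts and adds at most $\frac12\ln M$ to $\ln|\Omega|$. The proof of part 3 is unchanged, because $y$ specifies $z$. ∎

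The next lemma is the standard probabilistic construction of a sampler.

**Lemma 2 (Sampler).** If $D\ge B^2\max\{2,\ln|\Sigma|\}$, there is a map $\Gamma:\Sigma\to[M]^D$ such that, for every $U\subseteq[M]$, fewer than $M$ seeds $y$ satisfy
$$\big|\operatorname{fr}_U(\Gamma(y))-|U|/M\big|>1/B.$$

*Proof.* Choose $\Gamma$ uniformly at random. By Hoeffding's inequality, a given seed is bad for a given $U$ with probability at most $2e^{-2D/B^2}$. The probability that some $U$ has $M$ bad seeds is at most
$$2^M|\Sigma|^M(2e^{-2D/B^2})^M\le(4/e^2)^M<1.\qquad∎$$

### B.2 From long lists to short lists

**Definition 1 (Selector).** An *$m$-selector* on $W$ for the universe $[N]$ is a rule producing $L\in[N]^m$ with two properties.

1. Under $\pi_0$, it aborts with probability at most $m^{-\beta}$.
2. For every $S$, every $S$-policy, and every fixed $A\subseteq[N]$, with probability at least $1-1/m$ it either aborts or satisfies
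$$\operatorname{fr}_A(L)\ge\frac{|A|}{N}\Big(1-\frac{d(W)}p\Big)-m^{-\kappa}.\tag{1}$$

For a large power of two $m$, let $B$ be the least power of two at least $m^{2\kappa}$. Let $M$ be the least power of two at least $m^{1+\beta}$, and put $D=m/B$. Since $\beta^2=11\kappa$,
$$B^5M^{1-\beta}\le m,\qquad B^2M^{-\beta}\le m^{-\beta},\qquad 4B^2m\le M,\qquad 4BM^\beta\le\sqrt m.\tag{2}$$
Call a window *light* if $1-d(W)/p\ge m^{-\kappa}/4$.

**Lemma 3 (Two light windows suffice).** Let $W_1,\dots,W_B$ be disjoint windows in time order, with common power-of-two length $n'\ge M^\beta$. Suppose each has an $M$-selector for a universe of size $n'/G$. Then there is a rule producing $I\in[M]^D$ with the following properties.

1. Under $\pi_0$, it aborts with probability at most $B(B-1)M^{-\beta}$.
2. Suppose $W_j$ and $W_l$ are light, with $j<l$. Let $\mathcal U$ be a family of at most $M^2$ subsets of $[M]$, determined before $W_l$. Under every $S$-policy, with probability at least $1-2/M$, the rule aborts or
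$$\big|\operatorname{fr}_U(I)-|U|/M\big|\le1/B\quad\text{for all }U\in\mathcal U.\tag{3}$$

*Proof.* For every pair $j<l$, use the selector on $W_j$ to list $M$ groups of $W_l$. Apply Lemma 1 to this list to obtain $Y_{jl}$. The tuple $Y=(Y_{jl})_{j<l}$ lies in a set $\Sigma$ with $\ln|\Sigma|\le B^2M^{1-\beta}$. By (2), Lemma 2 applies. Output $I=\Gamma(Y)$.

Each pair uses one selector and one seed rule, which proves part 1.

Now fix light $W_j$ and $W_l$. By (F3), at least a $\gamma$ fraction of the groups of $W_l$ are clean. Except with probability $1/M$, the selector for this pair aborts or lists a clean fraction of at least
$$\gamma m^{-\kappa}/4-M^{-\kappa}\ge M^{-\beta}.$$
Condition on a history up to the start of $W_l$ for which the latter holds. The family $\mathcal U$ is now fixed, so at most $M^3$ tuples $Y$ violate (3). Their $(j,l)$ coordinates form a fixed set of at most $M^3$ values. By Lemma 1, the probability that $Y_{jl}$ takes one of these values without an abort is at most $1/M$. No assumption on the other coordinates is needed. ∎

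**Proposition 2 (Relay selection).** There is $m_0=m_0(\rho,\lambda,p)$ such that, for all powers of two $n,N,m$ with
$$m\ge m_0,\qquad N\le n\sqrt m,$$
every window of length $n$ has an $m$-selector for $[N]$. If $\pi_0$ is uniform, the selector never aborts.

*Proof.* We induct on $n$, simultaneously for all admissible $N$ and $m$. If $N\le m$, list each item $m/N$ times. This covers all cases with $n\le\sqrt m$.

Otherwise $n>\sqrt m$. Divide the window into $B$ equal blocks $W_i$. By (2),
$$n/B\ge M^\beta,\qquad N\le(n/B)\sqrt M.$$
The induction hypothesis provides an $M$-selector for $[N]$ on each block, with output $L_i$. It also provides the selectors required by Lemma 3. Let $I$ be the index list from that lemma, and let $L_i[I]$ consist of the entries of $L_i$ indexed by $I$. Output the concatenation of $L_1[I],\dots,L_B[I]$, which has length $BD=m$.

Under $\pi_0$, the abort probability is at most $B^2M^{-\beta}\le m^{-\beta}$. In the uniform case, no component aborts.

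Fix $S$, an $S$-policy, and $A$. Put
$$g_i=\frac{|A|}{N}\Big(1-\frac{d(W_i)}p\Big).$$
The average of the $g_i$ is the main term of (1).

If at least two blocks are light, let $W_l$ be the last light block. Apply Lemma 3 to the sets $U_i=\{u:L_i[u]\in A\}$ for $i<l$, which are determined before $W_l$. Also apply the selector guarantee to each $L_i$. The total exceptional probability is at most $(B+2)/M\le1/m$. Outside the exceptional event, if there is no abort:

- Each light block other than the last satisfies $\operatorname{fr}_A(L_i[I])\ge g_i-M^{-\kappa}-1/B$.
- Each block that is not light satisfies $\operatorname{fr}_A(L_i[I])\ge0\ge g_i-m^{-\kappa}/4$.
- The last light block, if there is one, satisfies $\operatorname{fr}_A(L_i[I])\ge g_i-1$.

These statements also hold when fewer than two blocks are light, since the first is then vacuous. Averaging loses at most
$$M^{-\kappa}+2/B+m^{-\kappa}/4\le m^{-\kappa}.$$
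This proves (1). None of the largeness conditions on $m$ involves $n$ or $N$. ∎

### B.3 Proof of Theorem 1

**Part (a).** Take $p=1-\lambda-\varepsilon/4$, so that $\gamma=\varepsilon/8$. Choose the following constants in order:

1. An integer $b\ge8/\varepsilon$.
2. A power of two $m\ge m_0$ with $m^{-\kappa}<\gamma\varepsilon/4$ and $b^2m^{-\beta}\le1/4$.
3. A power of two $s$ with $b^2me^{-2\gamma^2s}\le1/4$.
4. An integer $T_0\ge4/\varepsilon$ with $(1-\rho^s/2)^{\varepsilon T_0/8}\le\varepsilon$.

Let $H\ge H_0=T_0bs$, and let $n\ge s$ be the largest power of two with $T_0bn\le H$. Divide the horizon into $T=\lfloor H/(bn)\rfloor$ stages, ignoring the remainder. Then $T_0\le T<2T_0$. Each stage has $b$ blocks of length $n$, and each block is cut into cells of length $s$.

For each pair of blocks $j<l$ within a stage, run an $m$-selector on block $j$ to list cells of block $l$. The stage *fails* if a selector aborts or a listed cell fires. The reward is one exactly when no stage fails.

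Under $\pi_0$, (F1) and a union bound show that each stage fails with conditional probability at most $1/2$. Thus $J(\pi_0)\ge\mu:=4^{-T_0}$.

Now suppose $|S|\le(1-\lambda-\varepsilon)H$. Since $H<(T+1)bn$, the average block density is at most $1-\lambda-3\varepsilon/4$. By Markov's inequality, at least an $\varepsilon/4$ fraction of the blocks have density at most $1-\lambda-\varepsilon/2$. Call these blocks *usable*.

Stages with at most one usable block contribute at most $1/b\le\varepsilon/8$ to this fraction. Hence at least $\varepsilon T/8$ stages contain two usable blocks.

Consider such a stage, with usable blocks $j<l$, and condition on any earlier history. At least a $\gamma$ fraction of the cells in block $l$ are clean, and block $j$ has $1-d/p\ge\varepsilon/4$. By (1), with probability at least $1/2$, the selector for this pair aborts or lists a clean cell. The first listed clean cell is determined before block $l$, so it fires with conditional probability at least $\rho^s$ by (F2).

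The stage therefore fails with conditional probability at least $\rho^s/2$ under every $S$-policy. Multiplying over these stages gives $v(S)\le\varepsilon$.

**Part (b).** Form a random set $S$ by omitting each turn independently with probability $\rho$. For a history $h$, let $E_h$ be the event that the remaining turns of $S$ can force reward one from $h$, against arbitrary actions elsewhere. This event depends only on which remaining turns belong to $S$.

Conditioning on whether the next turn belongs to $S$ gives
$$\Pr(E_h)=(1-\rho)\Pr\Big(\bigcup_aE_{ha}\Big)+\rho\Pr\Big(\bigcap_aE_{ha}\Big)\ge\sum_a\pi_0(a\mid h)\Pr(E_{ha}).$$
The inequality holds pointwise for the indicators: if some but not all of the events occur, their total base probability is at most $1-\rho$.

At terminal histories, $\Pr(E_h)=R(h)$. Backward induction gives $\Pr(E_\varnothing)\ge J(\pi_0)\ge\mu$. By Hoeffding's inequality, $|S|$ strictly exceeds the stated bound with probability less than $\mu$. Some set therefore meets the bound and forces success. ∎

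## C Extended analysis

Throughout this appendix, the base actions are fair bits and $p=1/4$. No rule aborts, and all constants are absolute.

### C.1 A nearly fair bit at low density

We use one theorem of Chattopadhyay and Zuckerman [16]. For each $\delta>0$, there is $c_0>0$ such that, for all large $r$, some polynomial-time computable $f:\{0,1\}^r\to\{0,1\}$ has two properties:

- $|\mathbb Ef-1/2|\le r^{-c_0}$ on uniform inputs.
- For every set of $k$ coordinates, assigning the other coordinates uniformly leaves $f$ undetermined with probability at most $k/r^{1-\delta}$.

**Lemma 4 (Nearly fair bit).** There is $c\in(0,1]$ such that the following holds for every large power of two $r$. Each window of power-of-two length at least $2r$ has a rule producing a bit $F$ with
$$|\Pr(F=1)-1/2|\le r^{-c}$$
under every $S$-policy with $d(W)\le r^{-2}$.

*Proof.* Divide the second half of the window into groups of $r$ turns. Use an $r$-selector on the first half to list $r$ of these groups. From the $i$th listed group, take its $i$th turn. These $r$ turns are distinct even if groups repeat. Apply $f$, with $\delta=\kappa/2$, to their actions.

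Each half has density at most $2r^{-2}$. In particular, at least a $1-2/r$ fraction of the groups avoid $S$. By (1), except with probability $1/r$, the listed fraction avoiding $S$ is at least
$$(1-2/r)(1-8/r^2)-r^{-\kappa}\ge1-2r^{-\kappa}.$$
Given such a first half, at most $2r^{1-\kappa}$ inputs of $f$ are trained, and the others are independent fair bits. The untrained inputs determine $f$ except with probability $2r^{-\kappa/2}$. The total bias is at most $1/r+2r^{-\kappa/2}+r^{-c_0}$, which proves the lemma. ∎

### C.2 Removing the additive error

The additive error in (1) dominates when both the trained set and the target set are very small. In that regime, Lemma 4 supplies a nearly uniform cyclic shift of the sampled indices. Put $\sigma=\kappa c/10$ and $K_m=16(1+m^{-\sigma})$.

**Proposition 3 (Proportional selection).** There is a power of two $m_1$ with the following property. Let $m\ge m_1$ and $N$ be powers of two, and let $W$ have any length $n$ with $N\le n\sqrt m$. Some rule on $W$ produces $L\in[N]^m$ such that
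$$\mathbb E\operatorname{fr}_A(L)\le K_m\Big(\frac{|A|}{N}+d(W)\Big)$$
for every $A\subseteq[N]$, every $S$, and every $S$-policy.

*Proof.* We again induct on $n$. If $N\le m$, list all items equally often. Otherwise $n>\sqrt m$, and we use $B,M,D$ from (2).

*Construction.* Let $\eta=m^{-\kappa/4}$. Begin $W$ with $B$ blocks $W_i$ of length $n'=\lfloor(1-\eta)n/B\rfloor$. Since $n'\ge n/(2B)$, (2) gives $N\le n'\sqrt M$. The induction hypothesis supplies a list $L_i\in[N]^M$ from each block.

Let $W_i'$ be the longest initial part of $W_i$ with power-of-two length. Its length is at least $n/(4B)\ge M^\beta$. Apply Lemma 3 to these parts, using the selectors of Proposition 2, to obtain $I\in[M]^D$.

At least $\eta n$ turns remain after the blocks. Place $\log_2M$ disjoint windows there, each of power-of-two length at least $\eta n/(4\log_2M)$. Let $r$ be the largest power of two at most $m^{\kappa/4}$. These windows have length at least $2r$, so Lemma 4 produces a bit from each. Read the bits as $Z\in\mathbb Z_M$.

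Output the concatenation $L$ of the lists $L_i[I+Z]$, with indices taken modulo $M$.

*Analysis.* Write $\alpha=|A|/N$, $d=d(W)$, and $d_i=d(W_i)$. The average $\bar d$ of the $d_i$ is at most $(1+2\eta)d$. By induction,
$$\mathbb E\operatorname{fr}_A(L_i)\le K_M(\alpha+d_i).\tag{4}$$

First suppose $\alpha+d<m^{-\kappa}$. Each window used for $Z$ has density at most
$$4m^{-3\kappa/4}\log_2M\le r^{-2}.$$
Condition on the first $B$ blocks, which fix $I$ and all the $L_i$. Applying Lemma 4 in time order gives, for every $z$,
$$\Pr(Z=z)\le(1/2+r^{-c})^{\log_2M}\le(1+m^{-2\sigma})/M.$$
Each entry of $L_i[I+Z]$ therefore lies in $A$ with conditional probability at most $(1+m^{-2\sigma})\operatorname{fr}_A(L_i)$. By (4),
$$\mathbb E\operatorname{fr}_A(L)\le(1+m^{-2\sigma})K_M(\alpha+\bar d).\tag{5}$$

Now suppose $\alpha+d\ge m^{-\kappa}$. A block with $d_i>1/16$ trivially satisfies
$$\operatorname{fr}_A(L_i[I+Z])\le1\le K_Md_i.$$
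If $d_i\le1/16$, then $d(W_i')\le1/8$, so $W_i'$ is light. When there are at least two such blocks, let $l$ be the last. Apply Lemma 3 to the family
$$\{u:L_i[u+z]\in A\},\qquad i<l,\quad z\in\mathbb Z_M.$$
This family has at most $BM\le M^2$ members and is determined before $W_l'$. It includes every shift, so whatever the law of $Z$,
$$\mathbb E\operatorname{fr}_A(L_i[I+Z])\le K_M(\alpha+d_i)+1/B+2/M\qquad(i<l).$$
Whether or not two such blocks exist, at most one block is not covered by these bounds. It contributes at most $1/B$ to the average. Hence
$$\mathbb E\operatorname{fr}_A(L)\le K_M(\alpha+\bar d)+3/B\le K_M(\alpha+\bar d)+3m^{-\kappa}(\alpha+d).\tag{6}$$

Both (5) and (6) are at most
$$16\big(1+M^{-\sigma}+O(m^{-2\sigma})\big)(\alpha+d).$$
Since $M\ge m^{1+\beta}$, this is at most $K_m(\alpha+d)$ for large $m$. ∎

### C.3 Proof of Theorem 2

Let $N$ be the largest power of two at most $H/2$. Apply Proposition 3 to the first $N$ turns, with list size $m_1$ and with the next $N$ turns as the universe. Let $\tau$ be the first entry of the list.

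Given $S$, let $A$ be its intersection with the universe. Then
$$\Pr(\tau\in S)\le m_1\mathbb E\operatorname{fr}_A(L)\le32m_1\frac{|S|}{N}\le128m_1\frac{|S|}{H}.$$
Conditionally on any first $N$ actions for which $\tau\notin S$, the bit $a_\tau$ is fair. Thus $|J(\pi)-1/2|\le\Pr(\tau\in S)/2$. Taking $C=128m_1$ proves the theorem. ∎

### C.4 Size of the verifier

Lemma 2 uses only $M$-wise independence of the values $\Gamma(y)$. In our applications, $|\Sigma|\le M^D$ and $M$ is a power of two. We can therefore take $\Gamma$ to be a polynomial of degree less than $M$ over the field with $M^D$ elements.

A recursion continues only while $m<N\le H$, so every list has polynomial length. Each step makes at most $B^2$ recursive calls on windows at least $B$ times shorter, which gives polynomially many calls in total. The search over words in Lemma 1 has at most $\sqrt M$ candidates. For fixed $\rho,\lambda,\varepsilon$, the rewards in both theorems thus have circuits of size polynomial in $H$, with the actions and marks as inputs.
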